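# Faster Comparison of Probability Measures in Heterogeneous Spaces: Anchor Energy Below Log-Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Anchor Energy (AE) distance compares measures on unrelated spaces through the distances that each point sees within its own space. For supports of sizes $n$ and $m$, Sato, Cuturi, Yamada and Kashima compute it exactly in $O(N\log N)$ time, where $N=n^2+m^2$. We improve this bound on the standard word RAM with $O(\log N)$-bit inputs. Our main result is a deterministic algorithm that computes AE *exactly* in $O(N\log N/(\log\log N)^{1/2-\varepsilon})$ time, for arbitrary weights and every fixed integer exponent $p$. The time drops to the optimal $O(N)$ when the weights are uniform or $p$ is even. Our second result is a randomized $O(N)$-time algorithm with relative error $N^{-1/5}$, for arbitrary weights and every real $p\in[1,2]$. We also prove that algebraic computation trees need depth $\Omega(N\log N)$, so a faster exact algorithm must go beyond real arithmetic and comparisons.

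## 1 Introduction

Shapes, networks and independently trained embeddings come with distances inside each object, but with no distances across objects. The Gromov-Wasserstein distance (Mémoli, 2011) compares such data at the price of a quadratic assignment problem. A cheaper approach describes each point by the distribution of its distances to the others. These descriptions give lower bounds on that distance (Mémoli, 2011) and methods for point matching (Hur and Khoo, 2023).

**Anchor Energy.** Sato et al. (2020) applied the energy distance (Székely and Rizzo, 2013) to these descriptions and called the result AE. Their main theorem evaluates AE in $O(N\log N)$ time, by a sweep that makes $O(N)$ calls to a partial-sums data structure. They prove it for $p=1$ and state it for all integers $p$. We know of no later improvement.

**The Cost of a Sweep.** A better general-purpose data structure cannot remove the logarithm. Online partial sums on an array of length $L$, with $\Theta(\log L)$-bit words and updates, require $\Omega(\log L)$ amortized time per operation (Pătraşcu and Demaine, 2006). Faster methods exist for small updates (Dietz, 1989) and for offline counting (Chan and Pătraşcu, 2010). Both pack many items into one word. In AE, a single update already fills a word.

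**Faster Data Movement.** OpenAI (2026) showed that matrices can be transposed faster by forming linear combinations of their entries. Li, Li and Liu (2026) used such coding for external-memory sorting. A tape algorithm multiplying $L$-bit integers in $L(\log L)^{1/2+o(1)}$ time is reported in arXiv:2612.21913, and transposition reduces to multiplication (Harvey and van der Hoeven, 2025). We use a word-RAM transposition bound with exponent $1/2+\varepsilon$. We prove it in full, but do not claim that exponent for transposition as new.

**Contributions.** We first show that *offline* partial sums with full-word updates take $o(\log L)$ time per operation. This speeds up exact AE for all weights. The logarithm disappears altogether for uniform weights, which include the shape experiments of Sato et al., and for even $p$. We then remove it for all weights at the cost of an inverse-polynomial relative error. That algorithm also covers non-integer exponents.

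| Weights | Exponent $p$ | Output | Sato et al. | This paper |
|---|---|---|---|---|
| arbitrary | integer | exact | $O(N\log N)$ | $O\big(N\log N/(\log\log N)^{1/2-\varepsilon}\big)$ |
| uniform | integer | exact | $O(N\log N)$ | $O(N)$ |
| arbitrary | even | exact | $O(N\log N)$ | $O(N)$ |
| arbitrary | real, in $[1,2]$ | relative error $N^{-1/5}$ | $O(N\log N)$, $p=1,2$ only | $O(N)$ |

## 2 Anchors and Quantiles

A measured metric set (MMSet) is a pair $S=(\mathbf a,\mathbf C)$ of a probability vector and a square cost matrix. The anchor $i$ is described by $\rho_i=\sum_j\mathbf a_j\delta_{\mathbf C_{ij}}$.

**Anchor Energy.** For MMSets $S^1,S^2$ of sizes $n,m$, let
$$E_p(S^1,S^2)=\sum_{i,j}\mathbf a^1_i\mathbf a^2_j\,W_p^p(\rho^1_i,\rho^2_j),$$
$$\mathrm{AE}_p(S^1,S^2)=2E_p(S^1,S^2)-E_p(S^1,S^1)-E_p(S^2,S^2).$$
Pool the $n+m$ anchors. Give anchor $i$ the signed weight $s_i$, equal to its weight if it comes from $S^1$ and to minus its weight otherwise. Let $Q_i$ be its right-continuous quantile function on $[0,1)$. Since $W_p^p(\rho_i,\rho_j)=\int_0^1|Q_i-Q_j|^p$,
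$$\mathrm{AE}_p=\int_0^1\mathcal E_p(\mu^t)\,dt,\qquad \mu^t=\sum_i s_i\delta_{Q_i(t)},\qquad \mathcal E_p(\mu)=-\iint|x-y|^p\,d\mu(x)\,d\mu(y).\tag{1}$$
Each $\mu^t$ has total mass zero.

**Pieces and Strips.** Sorting row $i$ of the cost matrix divides $[0,1)$ into consecutive half-open intervals, whose lengths are the weights and on which $Q_i$ is constant. We call the nonempty ones *pieces*. There are at most $N$ in total. Their endpoints divide $[0,1)$ into $R\le N$ *strips*, and $\mu^t$ is constant on each strip. For uniform weights, every endpoint is a multiple of $1/n$ or $1/m$, so $R\le n+m$.

**Model of Computation.** We use a RAM with $\Theta(\log N)$-bit words and the usual arithmetic and bitwise operations. Costs are integers in $[0,N^{O(1)}]$, and weights are multiples of $1/\Delta$ for a given integer $\Delta\le N^{O(1)}$. After scaling, this covers fixed-point inputs and the rank-valued costs of robust AE. No metric axioms are needed. Radix sort orders $O(N)$ such numbers in $O(N)$ time, so it finds all pieces and strips in linear time. Our bounds include the construction of all lookup tables.

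## 3 The Complexity of Anchor Energy

Implicit constants may depend on $p$, on $\varepsilon$, and on the exponents in the input model.

**Theorem 1.** *Fix an integer $p\ge1$ and $\varepsilon\in(0,1/2)$, and let $\Lambda=16+\lceil R/(n+m)\rceil$. A deterministic algorithm computes $\mathrm{AE}_p$ exactly in time*
$$O\!\left(\frac{N\log\Lambda}{(\log\log\Lambda)^{1/2-\varepsilon}}\right)\subseteq O\!\left(\frac{N\log N}{(\log\log N)^{1/2-\varepsilon}}\right).$$
*In particular, the time is $O(N)$ for uniform weights. For even $p$, time $O(N)$ suffices for all weights.*

**Theorem 2.** *Fix a real $p\in[1,2]$ whose first $O(\log N)$ bits are available. For arbitrary weights, a randomized algorithm runs in $O(N)$ time and, with probability at least $1-1/N$, returns $\widehat{\mathrm{AE}}$ such that*
$$|\widehat{\mathrm{AE}}-\mathrm{AE}_p|\le N^{-1/5}\,\mathrm{AE}_p.$$

The error in Theorem 2 is relative to AE itself, however nearly its three defining terms cancel.

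**Proposition 3.** *The following hold already for metric costs, uniform weights and even $n=m$.*

*(a) For any $p\ge1$, deciding whether $\mathrm{AE}_p=0$ with error probability at most $1/3$ requires reading $\Omega(N)$ costs.*

*(b) For fixed integer $p\ge1$, an algebraic computation tree that computes $\mathrm{AE}_p$ from real costs has depth $\Omega(N\log N)$.*

Thus our linear bounds are optimal, and the bound of Sato et al. is optimal for algorithms restricted to real arithmetic and comparisons. Sections 4 and 5 derive the theorems from propositions proved in the appendices.

## 4 Offline Sweep Anchor Energy

**Summary of OS-AE:** Every operation of the sweep is known in advance, so the operations can be regrouped. We reduce them to $O(\log N/\log K)$ rounds of small problems, each on $K$ full-word numbers, where $K$ is a small power of $\log N$. A small problem is still too large for a table lookup. It is linear, however, so its digit positions can be treated separately. We split each number into $K$ digits and transpose the resulting $K\times K$ matrix. Each word then holds a complete problem, which one lookup solves. Ordinary transposition costs $\log K$ per word and would cancel the gain. Coded transposition costs $(\log K)^{1/2+\varepsilon}$.

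Group the strips into at most $n+m$ *slabs* of at most $\lceil R/(n+m)\rceil$ consecutive strips. Cut the pieces at slab boundaries. Each boundary cuts at most one piece per anchor, so this adds at most $(n+m)^2\le2N$ pieces. Replace a piece $[t,t')$ of anchor $i$, on which $Q_i=c$, by two *corners* $(c,t',s_i)$ and $(c,t,-s_i)$, both assigned to its slab.

**Proposition 4.** *List the corners $(c_e,t_e,w_e)$ of a slab $\mathcal T$ in nondecreasing order of $c_e$, and put $x_{e,j}=w_ec_e^{\,j}$. For integer $p\ge1$,*
$$\int_{\mathcal T}\mathcal E_p(\mu^t)\,dt=-2\sum_{j=0}^p(-1)^j\binom pj\sum_e x_{e,p-j}\Bigg(t_e\sum_{f<e}x_{f,j}+\sum_{\substack{f<e\\ t_f<t_e}}x_{f,j}(t_f-t_e)\Bigg).$$

Only the last sum needs more than a running total. It is an instance of *offline partial sums*: given a sequence of keys and values $(k_e,x_e)$, compute
$$y_e=\sum_{f<e,\ k_f<k_e}x_f\qquad\text{for every }e.$$
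We solve this problem with the following tool.

**Proposition 5.** *For every $\varepsilon>0$ there is $\delta\in(0,1/4]$ with the following property. Let $K=2^d$ with $d\ge1$. Suppose that $G$ matrices of size $K\times K$ have entries of a common bit length, and that each row is stored in one word and occupies at most $\delta\log_2N$ bits. Then all the matrices can be transposed deterministically in $O(GKd^{1/2+\varepsilon}+N^{2/3})$ time.*

**Proposition 6.** *Let $16\le\Lambda\le N^{O(1)}$. Any collection of offline partial-sums instances of total length $O(N)$, with keys in $\{0,\dots,\Lambda-1\}$ and $O(\log N)$-bit integer values, can be solved deterministically in $O(N\log\Lambda/(\log\log\Lambda)^{1/2-\varepsilon})$ time.*

> **Algorithm 1: Offline Sweep Anchor Energy (OS-AE)**
> 1. Construct the pieces, strips, slabs and corners.
> 2. Radix sort the corners by slab and cost. Let $k_e$ be the rank of $t_e$ among the strip boundaries of its slab.
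> 3. For $j=0,\dots,p$, apply Proposition 6 to all slabs, once with values $x_{e,j}$ and once with values $x_{e,j}t_e$.
> 4. Return the sum over slabs of the expression in Proposition 4.

**Time Complexity:** There are at most $6N$ corners, and each slab has at most $\Lambda$ keys. After clearing denominators, all numbers have $O(\log N)$ bits. Steps 1, 2 and 4 take $O(N)$ time, and step 3 makes $2(p+1)$ calls to Proposition 6. This gives the general bound. For uniform weights, each slab is a single strip with two keys, so step 3 needs only running totals.

For even $p$, let $M_j(t)=\sum_is_iQ_i(t)^j$. Then
$$\mathcal E_p(\mu^t)=-\sum_{j=0}^p(-1)^j\binom pjM_j(t)M_{p-j}(t).$$
A sweep over $t$ updates these $p+1$ moments in constant time per piece, and so evaluates (1) in $O(N)$ time. This proves Theorem 1.

## 5 Sampled Sweep Anchor Energy

**Summary of SS-AE:** A strip involves only $O(\sqrt N)$ atoms, so linear time allows accurate evaluation of almost $\sqrt N$ strips. The energy may be concentrated on a few strips, which we must first locate. To do so, we maintain a rough estimate of the energy with constant time per update. We then sample strips according to that estimate.

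Theorem 1 covers $p=2$, so let $1\le p<2$. Put $b=\lceil N^{0.01}\rceil$, and choose $J=O(1)$ so that all costs lie in $[0,b^J]$. Let $\phi(x)=\max(0,1-|x|)$. For a finitely supported signed measure $\mu$, define
$$\mu_l=\sum_{k\in\mathbb Z}\Big(\int\phi(x/b^l-k)\,d\mu(x)\Big)\delta_{kb^l},\qquad \Phi(\mu)=\sum_{l=0}^J\omega_l\|\mu_l\|^2.$$
Here $\|\cdot\|$ is the Euclidean norm of the masses, and $\omega_l$ is an integer within a factor $2$ of $b^{lp}$. The measure $\mu_l$ splits each atom linearly between its two neighboring grid points. The next estimate is a multilevel norm comparison of the kind used in preconditioning (Bramble, Pasciak and Xu, 1990).

**Proposition 7.** *There are $c,C>0$, depending only on $p$ and $J$, such that every signed measure $\mu$ of total mass zero on $\{0,\dots,b^J\}$ satisfies*
$$c\,\Phi(\mu)\le\mathcal E_p(\mu)\le Cb^3\,\Phi(\mu).$$

**Proposition 8.** *Given the sorted pieces and a strip on which $\mu^t\neq0$, one can compute $\mathcal E_p(\mu^t)$ to relative error $1/N$ in $\sqrt N(\log N)^{O(1)}$ time.*

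Write $\mu^\tau$ for the measure on a strip $\tau$, and $|\tau|$ for the length of the strip.

> **Algorithm 2: Sampled Sweep Anchor Energy (SS-AE)**
> 1. Sweep over the strips and record each $\Phi(\mu^\tau)$.
> 2. Let $\Sigma=\sum_\tau|\tau|\Phi(\mu^\tau)$. If $\Sigma=0$, return $0$.
> 3. Draw $T=\lceil N^{0.49}\rceil$ independent strips with probabilities $|\tau|\Phi(\mu^\tau)/\Sigma$.
> 4. Return the sample mean of $\Sigma\,\mathcal E_p(\mu^\tau)/\Phi(\mu^\tau)$, evaluated by Proposition 8.

**Accuracy:** If $\Sigma=0$, Proposition 7 gives $\mathrm{AE}_p=0$. Otherwise each exact sample lies in $[c\Sigma,Cb^3\Sigma]$, and by (1) its mean is $\mathrm{AE}_p\ge c\Sigma$. By Hoeffding's inequality, the relative sampling error exceeds $N^{-1/5}/2$ with probability at most
$$2\exp\big(-\Omega(TN^{-2/5}b^{-6})\big)=2\exp\big(-\Omega(N^{0.03})\big).$$
The samples are positive, so numerical evaluation adds relative error $O(1/N)$. For $N$ below a constant, we evaluate every strip instead.

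**Time Complexity:** Moving one atom changes at most four masses of each $\mu_l$. We assign array positions in advance to the $O(N)$ grid points that occur, using radix sort. Each $\|\mu_l\|^2$ can then be maintained exactly in constant time per piece, so steps 1 and 2 take $O(N)$ time.

After clearing denominators, the sampling weights are $O(\log N)$-bit integers. A sample needs one uniform random integer and a binary search in their prefix sums. We generate the integer by rejection and give up after $\lceil N^{0.1}\rceil$ attempts, which adds an exponentially small failure probability. Steps 3 and 4 take $N^{0.99}(\log N)^{O(1)}$ time. This proves Theorem 2.

## 6 Conclusion

On the word RAM, exact AE takes $o(N\log N)$ time for all weights. Linear time suffices for uniform weights, for even exponents, and for inverse-polynomial relative error when $p\in[1,2]$. These results are asymptotic, and we report no experiments. The constants in coded transposition are enormous, whereas the exact algorithms for uniform weights and even exponents use only radix sorts and scans. Exact linear time for odd $p$ and arbitrary weights remains open.

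## References

- J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.
- N. Alon. The Shannon capacity of a union. *Combinatorica*, 1998.
- M. Ben-Or. Lower bounds for algebraic computation trees. *STOC*, 1983.
- J. Bramble, J. Pasciak and J. Xu. Parallel multilevel preconditioners. *Math. Comp.*, 1990.
- T. Chan and M. Pătraşcu. Counting inversions, offline orthogonal range counting, and related problems. *SODA*, 2010.
- P. Dietz. Optimal algorithms for list indexing and subset rank. *WADS*, 1989.
- P. Frankl and R. Wilson. Intersection theorems with geometric consequences. *Combinatorica*, 1981.
- L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 1987.
- D. Harvey and J. van der Hoeven. Integer multiplication is at least as hard as matrix transposition. 2025.
- Y. Hur and Y. Khoo. Robust point matching with distance profiles. arXiv:2312.12641, 2023.
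- B. Li, Z. Li and S. Liu. Undirected multiple-unicast network coding and faster external-memory integer sorting. arXiv:2610.20079, 2026.
- J. van Lint and R. Wilson. *A Course in Combinatorics*, 2nd ed., Chapter 17. Cambridge, 2001.
- F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 2011.
- OpenAI. Integer multiplication below $n\log n$. Preprint, github.com/openai/math, 2026.
- M. Pătraşcu and E. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.*, 2006.
- R. Sato, M. Cuturi, M. Yamada and H. Kashima. Fast and robust comparison of probability measures in heterogeneous spaces. arXiv:2002.01615, 2020.
- G. Székely and M. Rizzo. Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference*, 2013.
- *Arithmetic tensor geometry and the cost of sharing information.* arXiv:2612.21913.
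- *A $\Theta(\log k)$ worst-case gap between network coding and fractional routing in undirected multiple-unicast networks.* arXiv:2612.40124.

## Appendix A: Coded Transposition

The recursion on matrix-indexed shifts, charged by rank, follows OpenAI (2026). So does the use of intersection matrices over two fields, which go back to Frankl and Wilson (1981) and Alon (1998). Interpolating parity on the middle layers of the cube is standard; see Alman and Williams (2017). Removing a low-rank error through a second execution appears in arXiv:2612.40124. The proof below invokes no theorem from these papers.

**Two Matrices.** Let $q\ge4$ be a power of two. Put $r=\binom{q^3}{q^2-1}$ and $h=q^{3q}$, and take a prime $P>r$. Number the $(q^2-1)$-subsets of a $q^3$-set by $1,\dots,r$, and let $t_{jk}$ be their intersection sizes. Define
$$A_{jk}=\prod_{i=1}^{q-1}\frac{t_{jk}+1-iq}{q^2-iq}\in\mathbb F_P,\qquad B_{jk}=\binom{t_{jk}}{q-1}\in\mathbb F_2.$$
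Each row of either matrix is a multilinear polynomial of degree less than $q$ in the indicator vector of the $k$th subset. For $B$, this is because the binomial coefficient counts common $(q-1)$-subsets. Hence both ranks are at most $h$.

By Lucas's theorem, $B_{jk}=1$ exactly when $q$ divides $t_{jk}+1$. Both matrices are therefore symmetric with unit diagonal, and
$$j\ne k,\ A_{jk}\ne0\quad\Longrightarrow\quad B_{jk}=0.\tag{2}$$
Since $r\ge q^{q^2-1}$, we have $h=r^{o(1)}$ as $q\to\infty$. Fix $q$ so large that
$$48h^3\sqrt{r\ln r}+8\le r^{1/2+\varepsilon}.\tag{3}$$
From now on, $r$, $h$, $P$ and $W=8^r$ are constants.

**Shifts.** An *array of dimension $d$* has a row $X(a,\cdot)\in\mathbb F_P^\ell$ at each address $a\in\mathbb F_2^d$. A map $\sigma:\{1,\dots,\ell\}\to\mathbb F_2^d$ defines the shift
$$(Z_\sigma X)(a,\beta)=X(a+\sigma(\beta),\beta).$$
A *row program* is a straight-line program whose instructions add two rows, multiply a row by a scalar, or copy a row with prescribed positions set to zero.

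**Lemma 9.** *If $d<r^{\kappa+1}$, a row program of length $O(r^{\kappa(1/2+\varepsilon)}W^\kappa2^d)$ applies any given $Z_\sigma$ to $W^\kappa$ arrays. It can be constructed in time polynomial in this length bound and $\ell$.*

*Proof.* **Step 1: the cost measure.** Suppose first that $d=rf$. View addresses and values of $\sigma$ as $r\times f$ matrices. For $M\in\mathbb F_2^{r\times r}$, put $Z^M=Z_{M\sigma}$. Then $Z^MZ^{M'}=Z^{M+M'}$, and our target is $Z^I$.

If $M$ has rank one, all displacements $M\sigma(\beta)$ lie in one $f$-dimensional subspace. Splitting the addresses into its cosets expresses $Z^M$ as $2^{d-f}$ shifts of dimension $f$. A general $Z^M$ is a product of $\operatorname{rank}M$ such *rank-one shifts*.

We work on a bundle of $W$ arrays indexed by $(u,v,g)\in(\mathbb F_2^r)^3$. The *cost* of a computation is the number of rank-one shifts applied to single arrays, divided by $W$. Forming scalar linear combinations of arrays has cost zero. The cost of a sum or product of operators is at most the sum of their costs. We will implement $Z^I$ on the whole bundle with cost at most $r^{1/2+\varepsilon}$.

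**Step 2: a sum of shifts.** Let $D_u$ be the diagonal matrix with diagonal $u$, and let $E_j=D_{e_j}$. Define three families of zero-cost operators:

- $\lambda_j$ flips the index bit $g_j$;
- $\gamma_j$ flips $u_j$ and multiplies by $(-1)^{u_1+\dots+u_{j-1}}$;
- $\eta_j$ flips $v_j$ and multiplies by $(-1)^{v_1+\dots+v_{j-1}}$.

All are involutions. Distinct $\gamma_j$ anticommute, as do distinct $\eta_j$. Operators from different families commute.

Put $\widehat Z^M=Z^M\prod_j\lambda_j^{M_{jj}}$, which again satisfies $\widehat Z^M\widehat Z^{M'}=\widehat Z^{M+M'}$. Let $z_j=\widehat Z^{E_j}$. On the arrays with given $(u,v)$, let $U$ act as $\widehat Z^{D_uBD_v}$ and let $H_j$ act as $\widehat Z^{E_jBD_v}$. The cost of $U$ is at most $h$.

The $H_j$ are commuting involutions, and they commute with every $\gamma_k$. The involutions $z_j$ commute with all the operators just defined. Comparing exponents before and after a bit flip gives
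$$U\gamma_jU=\gamma_jH_j,\qquad H_j\eta_k=\widehat Z^{E_jBE_k}\eta_kH_j.$$
Thus $H_j$ commutes with $\eta_k$ when $B_{jk}=0$, while $H_j\eta_j=z_j\eta_jH_j$.

Write $\{X,Y\}=XY+YX$ and $\Theta_j=(1+z_j)\eta_jH_j$. These relations give
$$\{\gamma_jH_j,\gamma_j\eta_j\}=\Theta_j,\qquad \Theta_j^2=(1+z_j)^2z_j=2(1+z_j).$$
When $B_{jk}=0$, they also give
$$\{\gamma_jH_j,\gamma_k\eta_k\}=0,\qquad\{\Theta_j,\Theta_k\}=0.$$
Factor $A_{jk}=\sum_{i=1}^h\alpha_{ij}\alpha'_{ik}$. By (2), for any scalars $c_j$,
$$\sum_jc_j\Theta_j=\sum_{j,k}c_jA_{jk}\{\gamma_jH_j,\gamma_k\eta_k\}=\sum_{i=1}^h\Big\{U\Big(\sum_jc_j\alpha_{ij}\gamma_j\Big)U,\ \sum_k\alpha'_{ik}\gamma_k\eta_k\Big\}.$$
This expression uses $U$ at most $4h$ times, so it costs at most $4h^2$. By (2) and the symmetry of $A$,
$$2\sum_j(1+z_j)=\sum_{j,k}A_{jk}\Theta_j\Theta_k=\sum_{i=1}^h\Big(\sum_j\alpha_{ij}\Theta_j\Big)\Big(\sum_k\alpha'_{ik}\Theta_k\Big).$$
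Therefore $\sum_jz_j$ costs at most $8h^3$.

**Step 3: from the sum to the product.** Choose a polynomial $\pi$ over $\mathbb F_P$ of degree at most $2\sqrt{r\ln r}$ such that
$$\pi(r-2k)=(-1)^k\qquad\text{for all integers }k\in[0,r]\text{ with }|k-r/2|\le\sqrt{r\ln r}.$$
The interpolation nodes are distinct because $P>r$ is odd. By Horner's rule, $F=\pi(\sum_jz_j)$ costs at most $16h^3\sqrt{r\ln r}$.

Let $\Pi=\prod_jz_j=Z^I\prod_j\lambda_j$. Let $V$ apply $Z^{D_g}$ to each array with index $g$. Then $V^2=1$ and $V\lambda_jV=z_j$, so
$$\Pi-F=VLV,\qquad L=\prod_j\lambda_j-\pi\Big(\sum_j\lambda_j\Big).$$
Here $L$ is a scalar $2^r\times2^r$ matrix acting on the index $g$. The characters $g\mapsto(-1)^{y\cdot g}$ form an eigenbasis, with eigenvalues $(-1)^{|y|}-\pi(r-2|y|)$. By Hoeffding's inequality, its rank $\varrho$ satisfies $\varrho/2^r\le2/r^2$.

Choose a nonsingular $\varrho\times\varrho$ submatrix $L[\mathcal I,\mathcal J]$. Let $\Omega[\mathcal J,\mathcal I]$ be its inverse, and set all other entries of $\Omega$ to zero. Since $L$ has rank $\varrho$, we have $L\Omega L=L$. Consequently,
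$$\Pi=F+(\Pi-F)\,V\Omega V\,(\Pi-F).\tag{4}$$
The operator $\Omega$ reads only $\varrho$ values of $g$, and its output is supported on $\varrho$ values. Moreover, $V$ preserves $g$ and $\Pi$ permutes it. Each of the four occurrences of $V$ or $\Pi$ on the right of (4) therefore has to be executed on at most a fraction $2/r^2$ of the arrays. We execute them directly, with at most $r$ rank-one shifts per array.

Together with the three uses of $F$, the cost is at most $48h^3\sqrt{r\ln r}+8$. By (3), this is at most $r^{1/2+\varepsilon}$. Undoing $\prod_j\lambda_j$ yields $Z^I$ exactly.

**Step 4: recursion.** A shift in fewer than $r$ coordinates has $O(1)$ possible displacements. Masking and adding performs it with $O(1)$ instructions per row. This settles $\kappa=0$.

For $\kappa\ge1$, put $f=\lfloor d/r\rfloor<r^\kappa$ and treat the last $d-rf$ coordinates in the same way. For each value of those coordinates, run Steps 1–3 on $W^{\kappa-1}$ bundles in parallel. Each rank-one shift then splits into recursive calls of dimension $f$ on $W^{\kappa-1}$ arrays. The zero-cost operations take $O(1)$ instructions per row, because the construction has constant size.

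The number $t_\kappa$ of instructions per row thus satisfies $t_\kappa\le r^{1/2+\varepsilon}t_{\kappa-1}+O(1)$, which gives the stated length. The scalar matrices are fixed. All addresses and masks follow from $\sigma$ by linear algebra over $\mathbb F_2$, which gives the construction time. ∎

**Proof of Proposition 5.** Take $\delta=1/(4\lceil\log_2P\rceil)$, and encode each bit as $0$ or $1$ in $\mathbb F_P$. An encoded row has at most $\frac14\log_2N$ bits. Tables for encoding, decoding and row instructions can therefore be built in $\sqrt N(\log N)^{O(1)}$ time.

Index rows and columns by $\mathbb F_2^d$, and perform three steps.

1. Within row $a$, move the entry in column $c$ to column $a+c$. This is one lookup indexed by $a$ and the row.
2. Shift the entries of each column by that column's index, using Lemma 9.
3. Repeat step 1.

An entry moves along $(a,c)\to(a,a+c)\to(c,a+c)\to(c,a)$, as required.

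Take $\kappa=\lfloor\log_rd\rfloor$, so that the batch size is $W^\kappa=d^{O(1)}$. Since $K=O(\log N)$, constructing the program and padding the last batch take polylogarithmic time. Running the program takes $O(d^{1/2+\varepsilon})$ time per row. ∎

## Appendix B: Proofs

**Proof of Proposition 3.** (a) Let all off-diagonal distances in both spaces equal $2$. Then $\mathrm{AE}_p=0$. Now change the distance of one pair in $S^1$ to $3$. This gives $\mu^t=\frac2n(\delta_3-\delta_2)$ on $[1-1/n,1)$ and $\mu^t=0$ elsewhere, so $\mathrm{AE}_p=8/n^3$. Detecting a uniformly random changed pair with constant advantage requires $\Omega(n^2)$ queries.

(b) Write $n=2k$. For $X\in[1,2]^{k\times k}$, let $S(X)$ consist of two groups of $k$ points, with distance $1$ within each group and distances $X_{ij}$ across groups. This is a metric. Fix a Latin square $X_0$ on $k$ distinct symbols in $(1,2)$. Put $S_0=S(X_0)$ and $S_1=S(\mathbf 1)$, where $\mathbf 1$ is the all-ones matrix.

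Within each of $S_0$ and $S_1$, all anchors have the same distribution. Hence
$$\mathrm{AE}_p(S(X),S_0)-\mathrm{AE}_p(S(X),S_1)=2E_p(S(X),S_0)-\frac4{n^2}\sum_{i,j}(X_{ij}-1)^p.$$
Also, $E_p(S(X),S_0)=0$ exactly when every row and column of $X$ is a permutation of the symbols. A tree of depth $D$ for AE therefore gives a tree of depth $2D+O(k^2)$ that recognizes these Latin squares in $\mathbb R^{k^2}$. This includes the check that all entries lie in $[1,2]$.

There are at least $(k!)^{2k}/k^{k^2}\ge(k/e^2)^{k^2}$ Latin squares (van Lint and Wilson, 2001), and each is an isolated point. Ben-Or (1983) proved that recognizing a subset of $\mathbb R^s$ with $M$ connected components requires depth $\Omega(\log M)-O(s)$. Thus $D=\Omega(k^2\log k)$. ∎

**Proof of Proposition 4.** For $t\ge0$, the measure $\sum_ew_e\mathbf 1[t<t_e]\delta_{c_e}$ equals $\mu^t$ on $\mathcal T$ and vanishes elsewhere. Substituting it into $\mathcal E_p$ and integrating gives
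$$\int_{\mathcal T}\mathcal E_p(\mu^t)\,dt=-2\sum_{f<e}w_ew_f(c_e-c_f)^p\min(t_e,t_f).$$
Expand the power and use $\min(t_e,t_f)=t_e+\mathbf 1[t_f<t_e](t_f-t_e)$. ∎

**Proof of Proposition 6.** We may assume that $N$ is large. Put $d=\lceil\frac13\log_2\log_2\Lambda\rceil$ and $K=2^d=O((\log N)^{1/3})$. The first two reductions below are standard in offline counting (Chan and Pătraşcu, 2010).

*Reduction to one-digit keys.* Write the keys in base $K$. We have $k_f<k_e$ exactly when $k_f$ has the smaller digit at the first position where they differ. In round $j$, split each sequence into subsequences according to the first $j-1$ digits. Solve each subsequence with digit $j$ as its key. The answers from all rounds add up to $y_e$.

After each round, one stable counting sort of the concatenated list by digit $j$ makes the next subsequences contiguous. This takes $O(N)$ time. There are $O(\log\Lambda/d)$ rounds, so it suffices to perform one round in $O(Nd^{1/2+\varepsilon})$ time.

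*Reduction to blocks.* Cut each sequence into blocks of $K$ consecutive items, the last possibly shorter. After each full block, update the $K$ totals by key and their prefix sums in $O(K)$ time. Initialize these totals only when the first full block ends. This supplies all contributions from earlier blocks in $O(N)$ total time.

It remains to compute contributions within blocks. Pack the blocks greedily, without splitting them, into bins of $K$ slots, and fill unused slots with zeros. Two consecutive bins contain more than $K$ items, so there are $O(N/K)$ bins. The *descriptor* of a bin records, for each slot, its key and the number of its block within the bin. It has $2Kd=o(\log N)$ bits and takes $O(K)$ time to form. It determines the $0/1$ matrix that must be applied to the $K$ values in the bin.

*Solving the bins.* Let $\beta=\lfloor\delta\log_2N/(2K)\rfloor$, with $\delta$ from Proposition 5. Then $\beta\ge d$ and $K\beta=\Theta(\log N)$. Separate positive and negative parts, and split each value into $O(1)$ parts of $K\beta$ bits. By linearity, it suffices to treat nonnegative values of this length.

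Write each value as $K$ digits in base $2^\beta$, and give each digit a cell of $2\beta$ bits. This takes one lookup per value. A bin is now a $K\times K$ matrix, with one row per slot and one column per digit position. Process all bins as follows.

1. Transpose them by Proposition 5. Each word now holds one digit position of all $K$ values.
2. Apply the bin's $0/1$ matrix to each word, by a lookup indexed by the descriptor and the word. Every sum is less than $K2^\beta\le2^{2\beta}$, so it fits in its cell.
3. Transpose back. One lookup turns the cells $y^{(0)},\dots,y^{(K-1)}$ of a slot into $\sum_cy^{(c)}2^{\beta c}$.

Each table has at most $N^{1/4+o(1)}$ entries, and each entry is computable in polylogarithmic time. The transpositions take $O(Nd^{1/2+\varepsilon})$ time, and all other work in the round takes $O(N)$. ∎

**Proof of Proposition 7.** For $0<p<2$, there is $c_p>0$ with $|x|^p=c_p\int(1-\cos\xi x)|\xi|^{-1-p}d\xi$. For finitely supported measures of total mass zero, this gives
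$$\mathcal E_p(\mu)=c_p\int|\widehat\mu(\xi)|^2|\xi|^{-1-p}\,d\xi.$$
In particular, $\sqrt{\mathcal E_p}$ is a norm on such measures. Dilating the support by $a>0$ multiplies $\mathcal E_p$ by $a^p$. We also use a consequence of Parseval's identity: if $y$ is finitely supported on $\mathbb Z$ and $\psi\ge0$, then
$$\int|\widehat y|^2\psi\le2\pi\|y\|^2\sup_\xi\sum_{k\in\mathbb Z}\psi(\xi+2\pi k).\tag{5}$$

*Lower bound.* Fix $l$, dilate so that its grid is $\mathbb Z$, and let $y=\mu_l$. Fourier inversion and Cauchy–Schwarz give
$$\|y\|^2=\int(y*\phi)\,d\mu\le O(1)\,\mathcal E_p(\mu)^{1/2}\Big(\int|\widehat y|^2|\widehat\phi|^2|\xi|^{1+p}\,d\xi\Big)^{1/2}.$$
We have $|\widehat\phi(\xi)|\le\min(1,4/\xi^2)$ and $p<2$. By (5), the last integral is therefore $O(\|y\|^2)$. Undoing the dilation gives $b^{lp}\|\mu_l\|^2=O(\mathcal E_p(\mu))$. Summing over $l$ proves the lower bound.

*Upper bound.* Each $\mu_l$ has total mass zero, and
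$$\mu=\mu_0=\mu_J+\sum_{l<J}(\mu_l-\mu_{l+1}).$$
The measure $\mu_J$ is supported on $\{0,b^J\}$, so $\mathcal E_p(\mu_J)=b^{Jp}\|\mu_J\|^2$.

The hat functions at level $l+1$ are linear between consecutive grid points of level $l$. Thus $\mu_{l+1}$ is obtained by splitting the atoms of $\mu_l$ linearly onto the coarser grid. Dilate so that this coarser grid is $\mathbb Z$. For $\theta\in\{0,1/b,\dots,(b-1)/b\}$, put
$$y_\theta=\sum_k\mu_l(\{k+\theta\})\delta_k,\qquad \zeta_\theta=\delta_\theta-(1-\theta)\delta_0-\theta\delta_1.$$
Then $\mu_l-\mu_{l+1}=\sum_\theta y_\theta*\zeta_\theta$.

The error bound for linear interpolation gives $|\widehat\zeta_\theta(\xi)|\le\min(2,\xi^2)$. By (5), $\mathcal E_p(y_\theta*\zeta_\theta)=O(\|y_\theta\|^2)$, uniformly in $\theta$. Apply the triangle inequality and Cauchy–Schwarz to the $b$ terms, and undo the dilation:
$$\mathcal E_p(\mu_l-\mu_{l+1})=O\big(b\cdot b^{(l+1)p}\|\mu_l\|^2\big)=O\big(b^3\,b^{lp}\|\mu_l\|^2\big).$$
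The same two inequalities, applied to the $J+1$ levels, finish the proof. ∎

**Proof of Proposition 8.** Binary searches in the sorted pieces find the $n+m\le\sqrt{2N}$ atoms of $\mu^t$. Its masses are multiples of $1/\Delta$, so Proposition 7 gives $\mathcal E_p(\mu^t)=\Omega(\Delta^{-2})$. It therefore suffices to achieve additive error $N^{-C'}$ for a large constant $C'$. We use the one-dimensional form of the multipole method (Greengard and Rokhlin, 1987).

Sum the pairs at distance at most $1$ directly. Assign every other pair $x<y$ to the largest $l$ for which $\lfloor y/2^l\rfloor-\lfloor x/2^l\rfloor\ge2$. At that level, the two points lie in nonadjacent dyadic intervals whose parents are adjacent. Conversely, every pair from two such intervals is assigned to that level. There are $O(\sqrt N\log N)$ nonempty dyadic intervals over the relevant levels, and each has $O(1)$ such partners.

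For two such intervals with centers $x_0<y_0$,
$$(y-x)^p=(y_0-x_0)^p(1+\theta)^p,\qquad \theta=\frac{(y-y_0)-(x-x_0)}{y_0-x_0},\qquad|\theta|\le\tfrac12.$$
Costs are polynomially bounded, and $\mu^t$ has total variation at most $2$. Truncating the binomial series after $O(\log N)$ terms therefore gives the required total error. The truncated double sum is determined by the first $O(\log N)$ moments of $\mu^t$ on the two intervals.

Each atom lies in $O(\log N)$ intervals. Arithmetic with polylogarithmically many bits suffices, and only $O(\log N)$ bits of $p$ are needed. Computing all moments and all interactions thus takes $\sqrt N(\log N)^{O(1)}$ time. ∎
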